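\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Universality of Hawkes processes with inhibition\\ and the limits of second order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every stationary $D$-dimensional point process is a limit of $D$-dimensional Hawkes processes whose kernels are non-positive. No hidden component or mark is used, and the link function can be the positive part or the exponential. If the target has full support, any finite list of its smoothed or binned statistics, of any order, is reproduced exactly. The approximation can be made uniform in time if and only if the target is a factor of a Poisson process. With kernels of both signs, it holds in total variation on bounded windows for every locally absolutely continuous target. In the opposite direction, we exhibit a bounded correlation matrix that no Hawkes process with a monotone link reproduces exactly at all lags. Two applications are given. The Wiener-Hopf estimator can return a positive, nearly critical kernel for a process in which no event ever raises the intensity. And the Hawkes model with inhibition, when its kernel is unrestricted, admits no goodness-of-fit test.
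\end{abstract}

\section{Introduction}

In a Hawkes process, the intensity is obtained by passing the past events through a matrix of kernels $\Phi$ \cite{Hawkes}. When the kernels are positive, the model is linear and describes mutual excitation. Applications to order books and neurons also call for inhibition. One then lets $\Phi$ take negative values and applies a link function, most often the positive part, to keep the intensity non-negative \cite{BrM,Costa,Sulem}.

Bacry and Muzy \cite{BM} proved that a linear Hawkes process is determined by its mean rates and its conditional density matrix $g$, since $\Phi$ is the only causal solution of a Wiener-Hopf system built on $g$. They turned this into a non-parametric estimator. They also observed numerically that the estimator can recover negative kernels, and later noted that, in the presence of inhibition, a Hawkes process with the measured correlations need not exist \cite{Survey}. This leaves the converse of their theorem open: which statistics can a Hawkes process with inhibition have? The answer decides whether data can reject the model, and whether the sign of an estimated kernel has a meaning by itself.

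One would expect a small class. Each intensity is a fixed monotone function of a single linear filter, and all events of a given type leave the same trace. Linear Hawkes processes are indeed very special: they are infinitely divisible \cite{HO}, and so are their limits. We prove that inhibition removes every such restriction. Even in dimension one, and even with a kernel that is nowhere positive, Hawkes processes approximate \emph{all} stationary point processes, whether these are clustered, periodic or driven by a hidden environment. No weak correlation or high rate assumption is made. We also identify the processes that can be approximated uniformly in time, and we show that exact reproduction of $g$ at all lags is in general impossible.

The approximating kernels are large and finely structured. Our results therefore do not conflict with estimation theory under a priori bounds on the kernel. They show that such bounds carry all the testable content of the model.

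Section \ref{sec:res} sets the framework and states the results. Section \ref{sec:con} gives the main construction. Earlier work is discussed in Section \ref{sec:link}, applications in Section \ref{sec:app}, and open questions in Section \ref{sec:end}. The theorems are proved in the appendices.

\section{Hawkes processes with inhibition and the statistics they can reach}
\label{sec:res}

\subsection{The framework}

A \emph{configuration} is a locally finite counting measure on $\R\times\{1,\dots,D\}$. The second coordinate of a point is its \emph{type}. We write $S_sx$ for $x$ translated by $-s$, and $|x|(J)$ for the number of its points in an interval $J$. A \emph{$\delta$-perturbation} of $x$ moves each point by at most $\delta$ and keeps the types. For a stationary point process $N$, the rates are $\Lambda^i$. As in \cite{BM}, $\Lambda^j(\Lambda^i+g^{ij}(t))$ is the density of pairs formed by an event of type $j$ and another event, of type $i$, at lag $t$.

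A \emph{link} is a continuous non-decreasing function $F:\R\to\R_+$. A Hawkes process with link $F$ has the intensity
\begin{equation}
\label{eq:hawkes}
\lambda^i_t=F\Big(\mu^i+\sum_{j=1}^D\int_{(-\infty,t)}\phi^{ij}(t-s)\,dN^j_s\Big).
\end{equation}
It is \emph{rectified} if $F(x)=x_+$. This is the model with inhibition considered in \cite{BM}.

Suppose that the kernels are non-positive, bounded and supported in $[0,A]$. The intensity is then bounded, and $N$ is obtained by thinning a Poisson process. Each gap longer than $A$ in that Poisson process erases the memory. Hence there is a unique stationary solution, and it is mixing \cite{BrM,Costa}. We denote by $\I(F)$ the set of these stationary \emph{purely inhibitory} processes whose kernels are $C^\infty$.

A \emph{local statistic of order $q\ge0$} is a measurable function $f$ of the restriction of $x$ to an interval $[0,r]$ with the following properties. It vanishes on the empty configuration, it satisfies $|f(x)|\le C(1+|x|([0,r]))^q$, and its total
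\[
\bar f(x)=\int_\R f(S_sx)\,ds
\]
is continuous in the positions of the points of a finite configuration $x$. Up to an additive constant, this covers probabilities and moments of bin counts, Laplace functionals, and correlation functions of any order smoothed by a continuous compactly supported function.

We say that $N$ has \emph{full support} if, for every bounded open interval, every finite configuration $x$ in it and every $\delta>0$, the restriction of $N$ is a $\delta$-perturbation of $x$ with positive probability.

\subsection{Approximation of an arbitrary stationary process}

\begin{theorem}
\label{th:dense}
Let $F$ be a link such that
\begin{equation}
\label{eq:link}
\inf F=0,\qquad \sup F=+\infty .
\end{equation}
Let $f$ be a finite vector of local statistics of order $q$, and let $N$ be a stationary point process with $E\,|N|([0,1])^q<\infty$.
\begin{itemize}
\item[(i)] $Ef(N)$ is a limit of vectors $Ef(N')$ with $N'\in\I(F)$. In particular, $\I(F)$ is weakly dense in the set of all stationary $D$-dimensional point processes.
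\item[(ii)] If $N$ has full support, there is $N'\in\I(F)$ such that $Ef(N')=Ef(N)$.
\end{itemize}
If \eqref{eq:link} fails, the Hawkes processes with link $F$ are not dense, whatever the signs of their kernels.
\end{theorem}

Weak convergence only controls bounded time windows. A stronger requirement is that the two processes agree on most of the time axis. For a bin width $h>0$, set
\[
\bar d_h(N,N')=\inf P\big(N^i([0,h))\ne N'^i([0,h))\text{ for some }i\big),
\]
the infimum being over jointly stationary couplings. Call $N$ a \emph{Poisson factor} if it is distributed as a measurable function of a unit Poisson process on $\R\times\R_+$ that commutes with time translations. Linear Hawkes processes and Poisson cluster processes are examples.

\begin{theorem}
\label{th:dbar}
Assume \eqref{eq:link}. A stationary point process $N$ satisfies
\[
\inf_{N'\in\I(F)}\bar d_h(N,N')=0\quad\text{for every }h>0
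\]
if and only if it is a Poisson factor.
\end{theorem}

Both results concern a finite, though arbitrary, time resolution. This restriction disappears if the kernels may change sign.

\begin{theorem}
\label{th:tv}
Let $N$ be a stationary point process whose law on each bounded interval is absolutely continuous with respect to a Poisson law. There are stationary rectified Hawkes processes, with bounded and compactly supported kernels, that converge to $N$ in total variation on every bounded interval. If $N$ has positive rates and finite second moments, they can be chosen so that the rates converge and the functions $g^{ij}$ converge in $L^1_{\rm loc}(\R)$.
\end{theorem}

\subsection{Exact reproduction of the second order statistics}

One cannot go further and ask for the same $g$ at every lag.

\begin{theorem}
\label{th:no}
There is a stationary $2$-dimensional point process with full support, whose matrix $g$ is bounded and compactly supported, and whose statistics $(\Lambda,g)$ are not those of any stationary Hawkes process with integrable kernels, for any link.
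\end{theorem}

\section{Writing patterns in an inhibitory kernel: framework and main principles}
\label{sec:con}

We start from a very large baseline and use the kernel to forbid almost all distances between events. The only distances left are those occurring in a prescribed list of patterns. If the patterns are in generic position, three events suffice to identify a pattern and a location in it, and the next event is then forced. The delicate point is that an error has a small but positive probability. We must make sure that it cannot trap the process in an unwanted regime.

\subsection{Patterns and routes}

Fix $A,L>0$. The \emph{frame} contains, for each type, four points at $0$, four points at $L$, and one point at each multiple of $A/5$ in $(0,L)$. A \emph{block} is the sum of the frame and a finite configuration in $(0,L)$. Fix blocks $y_1,\dots,y_V$ and $0<\delta<A/50$.

For each type $i$ and each $v$, we choose a $(\delta/4)$-perturbation $x_{i,v}$ of $y_v$, called a \emph{pattern}. Its times are distinct and are denoted by $t_0<t_1<\cdots$. Let $n$ be the largest number of points in a pattern. A \emph{lag} is the distance between two points of the same pattern, and $\{t_0,t_1\}$ is the \emph{first pair}. Each pattern has $D+1$ \emph{routes}. The forward route lists all its points in increasing order. The backward route of type $j$ lists its points of type $j$ in decreasing order. We require, for some $\epsilon\in(0,A/10)$:
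\begin{itemize}
\item[(P1)] Consecutive points of a route are less than $A/4$ apart, and its last four points lie in an interval of length $\epsilon$.
\item[(P2)] No lag, and no sum of two lags, is within $4\epsilon$ of $A$.
\item[(P3)] The first point of $x_{i,v}$ has type $i$. The lag of its first pair increases with $v$. Lags of first pairs are smaller than all other lags.
\item[(P4)] The times of all the patterns are linearly independent over $\mathbb Q$.
\end{itemize}
Such a choice is possible. First move the points, keeping together those at $0$ and those at $L$, so that the others are distinct and no lag or sum of two lags equals $A$. This only excludes finitely many hyperplanes. Next take $\epsilon$ small, and split the two end groups on a scale smaller than $\epsilon$ so that (P3) holds. Conditions (P1)--(P3) survive a further small perturbation, which gives (P4).

\subsection{The kernel}

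Let $p$ range over a compact set $\mathcal P$ of probability vectors on $\{1,\dots,V\}$ with positive entries. Let $K$ be large and $\eta=K^{-1/2}$. Each pair $a<b$ of points of a pattern with $t_b-t_a<A$ has a \emph{window}
\[
[\,t_b-t_a,\ t_b-t_a+(b-a)\eta\,].
\]
There is one exception. For $v<V$, the window of the first pair of $x_{i,v}$ is shortened to the length $w_v\le\eta$ defined by
\begin{equation}
\label{eq:w}
1-e^{-Kw_v}=\frac{p_v}{p_v+\dots+p_V}.
\end{equation}
Let $W^{ij}$ be the union of the windows for which $b$ has type $i$ and $a$ has type $j$. We consider the stationary rectified Hawkes process $N^{K,p}$ with
\begin{equation}
\label{eq:kernel}
\mu^i=K,\qquad \phi^{ij}=-K\,1_{(0,A]\setminus W^{ij}} .
\end{equation}
It is driven by $D$ Poisson processes of rate $K$. A driving point is accepted if and only if its distance to each event of the last $A$ time units is \emph{allowed}, that is, lies in the relevant set $W^{ij}$.

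We take $K$ so large that the windows are disjoint, $\eta$ is smaller than every lag, and $2n\eta\le\epsilon$. By (P2),
\begin{equation}
\label{eq:margin}
\text{no allowed distance, and no sum of two of them, is within $3\epsilon$ of $A$.}
\end{equation}

\subsection{Reading a group of events}

A \emph{clique} is a set of events contained in an interval of length $A$. All distances within a clique are allowed. A \emph{reading} of a clique assigns its events, in chronological order, to points taken in order along one route. Types must be preserved, and the distance between any two events must lie in the window of the two corresponding points.

\begin{lemma}
\label{lem:read}
For $K$ large, every clique of at least two events has a reading. The reading is unique if there are at least three events.
\end{lemma}

\begin{proof}
Associate a basis vector $e_a$ with each point of each pattern. Let $s_1<\dots<s_k$ be the clique. For $l<m$, the distance $s_m-s_l$ lies in the window of a unique pair $a<b$. Set $\rho_{lm}=e_b-e_a$, and call $b$ its head and $a$ its tail. The event $s_m$ has the type of $b$, and $s_l$ has the type of $a$. This settles the case $k=2$.

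For $1<l<m$, the integer combination of times with coefficients $\rho_{1l}+\rho_{lm}-\rho_{1m}$ has modulus at most $2n\eta$. There are finitely many possible combinations. By (P4), we get $\rho_{lm}=\rho_{1m}-\rho_{1l}$ when $K$ is large. Any two of the vectors $\rho_{1l}$ therefore share their head or their tail, but not both. If two of them share their tail, so do all the others, since another vector cannot have both of their heads. Thus all the $\rho_{1l}$ have a common tail or a common head.

In the first case, $\rho_{lm}=e_{a_m}-e_{a_l}$ for an increasing sequence $(a_l)$ in one pattern, which is a forward reading. In the second case, $\rho_{lm}=e_{a_l}-e_{a_m}$ for a decreasing sequence. Then $s_l$ has the type of $a_m$ for every $m\neq l$. As $k\ge3$, all these types coincide, and we have a backward reading. Finally, for $k\ge 3$ each event must be assigned to the point common to all its pairs, which proves uniqueness.
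\end{proof}

We shall use the following consequence of the choice of window lengths.
\begin{itemize}
\item[(E)] Suppose that the last event $s$ of a clique is read as $a$. Let $c$ be a later point of the route, such that $\{a,c\}$ is not a first pair. Then an event of the type of $c$, placed anywhere in
\[
[\,s+|t_c-t_a|,\ s+|t_c-t_a|+\eta\,],
\]
is at an allowed distance from each event of the clique that is within $A$ of it.
\end{itemize}
Indeed, for an event read as $b$, the distance exceeds $|t_c-t_b|$ by an amount between $0$ and $(|a-b|+1)\eta\le|c-b|\eta$.

\subsection{Recovery from errors}

Say that the driving noise is \emph{dense} on an interval if each of the $D$ Poisson processes has a point in every subinterval of length $\eta$. On an interval of fixed length, this fails with probability $O(\sqrt K e^{-\sqrt K/2})$.

\begin{lemma}
\label{lem:rec}
Let $T_0=(n+6)A$. If the noise is dense on an interval of length $T_0$, this interval contains a silent period longer than $A$, whatever happened before.
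\end{lemma}

\begin{proof}
Take the interval to be $[0,T_0]$, and suppose that there is no such period. Four consecutive events separated by gaps shorter than $A/3$ form a clique. By Lemma \ref{lem:read}, a succession of such gaps progresses along a single route, so it involves at most $n$ events. Hence some event $s\in[2A,(n+4)A]$ is followed by an event $s'$ with $A/3\le s'-s\le A$. The clique $C$ of events in $[s-A,s]$ has at least two elements. Fix a reading of it.

The event $s$ is read as one of the last two points of the route. Otherwise (E), applied to the next point, would force an event before $s+A/4+\eta$.

We claim that no point is skipped near the end of the route. Let $u'\in C$ be read as one of the last three points, let $c$ be the preceding point of the route, and let $u$ be the event just before $u'$. We have $s-u'\le2\epsilon$, and $u'-u\le A-3\epsilon$ by \eqref{eq:margin}, so $u\in C$. Suppose that $u$ is not read as $c$. Apply (E) to the events of $C$ up to $u$ and to the point $c$. It gives an interval $J$ of length $\eta$ contained in $(u,u')\cap[s-2\epsilon,s]$.

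Every event $z$ that precedes a time of $J$ by at most $A$ belongs to $C$. If not, $s-z=(s-u)+(u-z)$ would be a sum of two allowed distances lying in $(A,A+2\epsilon]$, contrary to \eqref{eq:margin}. So a driving point of the right type in $J$ is accepted. Since the noise is dense, there is an event between $u$ and $u'$, which is absurd. This proves the claim.

Applying the claim twice, we find that $s$ and the two preceding events are read as three of the last four points. They span at most $2\epsilon$. As $s'-s\le A-3\epsilon$, they form a clique with $s'$. By uniqueness, $s'$ is read further along the same route. Then $s'-s\le2\epsilon<A/3$, a contradiction.
\end{proof}

\subsection{The cycles of the process}

A \emph{founder} is an event preceded by a silent period longer than the memory $A$. A \emph{cycle} runs from one founder to the next. We call its events a \emph{cluster} and denote its length by $\tau$. The cycles are independent and identically distributed. We shall use the cycle formula for regenerative processes \cite{Thorisson},
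\begin{equation}
\label{eq:cycle}
Ef(N)=\frac{1}{E\tau}\,E^0\!\int_0^\tau f(S_sN)\,ds ,
\end{equation}
where $E^0$ places a founder at the origin. For a local statistic with $r<A$, the numerator equals $E\bar f(\text{cluster})$.

\begin{proposition}
\label{prop:cycle}
The following holds as $K\to\infty$, uniformly in $p\in\mathcal P$.
\begin{itemize}
\item[(i)] There are disjoint events $G_1,\dots,G_V$, with $P(G_v)\to p_v$, such that on $G_v$ the cluster, seen from its founder, is a $\delta$-perturbation of $y_v$, and $|\tau-L-A|\le\delta$.
\item[(ii)] Events of $N^{K,p}$ are at least $1/C$ apart, and $P(\tau>t)\le Ce^{-t/C}$, with $C$ independent of $K$.
\end{itemize}
\end{proposition}

\begin{proof}
The minimal distance is the smallest lag. By Lemma \ref{lem:rec}, an interval of length $T_0+1$ on which the noise is dense contains a founder. For $K$ large this has probability at least $1/2$, independently for disjoint intervals. This gives (ii).

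Now let a founder of type $i$ occur at time $0$. By (P3), the first windows to open are those of the first pairs of $x_{i,1},\dots,x_{i,V}$, in this order. By \eqref{eq:w}, the second event falls in the $v$th of them with probability $p_v-o(1)$. Let $G_v$ be the event that it does so and that the noise is dense on $[0,L+2A]$.

On $G_v$, suppose that the events so far follow the points $0,\dots,b$ of $x_{i,v}$, with $b\ge1$ and $b$ not the last point. By (E), the next event comes within $t_{b+1}-t_b+\eta$. It forms a clique with the previous three events, or the previous two if $b=1$. The reading of this clique is forward. For $b\ge2$ this follows from uniqueness, and for $b=1$ from the fact that no backward route continues beyond the point $0$. The new event is thus read as a point after $b$, and its timing forces this point to be $b+1$.

After the last point, any event within $A$ would, by \eqref{eq:margin}, form a clique with the last three events. It would be read beyond the end of the route, which is impossible. The next founder therefore comes after a silent period of length between $A$ and $A+\eta$. The accumulated delay is at most $(n+1)\eta$, which proves (i).
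\end{proof}

\section{Link with other approaches}
\label{sec:link}

The closest precedent for our question is the work of Bickel and B\"uhlmann \cite{BB}. They found that the closure of the linear time series is unexpectedly large, and drew consequences for testing linearity. For Hawkes processes with inhibition, the closure is the whole space.

Universal approximation is known for point processes whose intensity is computed by a neural network with hidden units \cite{Soen}. Networks with many neurons and delays can be designed to replay given spike patterns \cite{MT,AL}, and rectified Hawkes networks are rich enough for stationarity to be undecidable \cite{BK}. For a single neuron, a wide range of behaviours has been documented numerically \cite{WP}. Here the dimension is that of the target, the link is fixed, and the conclusion concerns the stationary law. To our knowledge, no density theorem was available in this setting.

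Several results compare particular Hawkes processes with other mechanisms. Hawkes \cite{Hawkes} gave a doubly stochastic process with the same spectrum as a self-exciting one, and the exponential Hawkes process has recently been shown to be a Cox process in law \cite{Cox}. Spurious excitation caused by a common signal is studied in \cite{JL}. Under suitable assumptions, the complete law of a nonlinear Hawkes process identifies its parameters \cite{Sulem}. This is compatible with our theorems, which concern limits and finite lists of statistics.

The realizability problem asks which correlation functions belong to some point process \cite{KLS,KLS2}. We take a realizable target and ask whether the process can be chosen in a given class. For equilibrium systems with pair interactions, this is the subject of a conjecture of Zhang and Torquato \cite{ZT}. Theorems \ref{th:dense} and \ref{th:no} answer the analogous question for causal pair interactions.

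Some ingredients are classical. The process \eqref{eq:kernel} is a sequential exclusion model in the spirit of Mat\'ern's third model \cite{Matern}. Lemma \ref{lem:read} is a form of the principle, going back to Piccard \cite{Piccard}, that a generic set is determined up to translation and reflection by its distances. Approximation by independent blocks comes from ergodic theory \cite{Ornstein}.

\section{Examples of application}
\label{sec:app}

\subsection{Application to non-parametric estimation}

The estimator of \cite{BM} is computed from the empirical rates and from finitely many smoothed values of $g$. Take a continuous, compactly supported smoothing function, and fix the bandwidth and the quadrature points.

\begin{cor}
Let $N$ be a stationary linear Hawkes process with positive baselines and a non-negative kernel matrix whose integral has spectral radius less than one. There is a rectified Hawkes process with non-positive kernels for which all the inputs of this estimator have the same almost sure limits as for $N$.
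\end{cor}

\begin{proof}
The intensities of $N$ are bounded below, so $N$ has full support, and it has finite second moments. By the ergodic theorem, the limits are expectations, or ratios of expectations, of local statistics of order two. Apply Theorem \ref{th:dense}(ii).
\end{proof}

In particular, a positive power-law estimate with norm $0.99$ is compatible with a process that has no excitation at all. Adding finitely many smoothed statistics of higher order does not help. Moreover, by Theorem \ref{th:dbar}, a purely inhibitory process can follow a sample of $N$ forever, with different counts in only an arbitrarily small proportion of the bins.

\subsection{Application to goodness-of-fit tests}

\begin{cor}
Consider any test based on the exact event times in $[0,T]$. Suppose that its rejection probability is at most $\alpha$ under every stationary rectified Hawkes process with bounded, compactly supported kernels. Then its power is at most $\alpha$ against every process $N$ as in Theorem \ref{th:tv}.
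\end{cor}

This is immediate from the convergence in total variation. A test of the Hawkes model with inhibition is thus always a test of some additional restriction on the kernel.

\section{Conclusion and prospects}
\label{sec:end}

Linear Hawkes processes are determined by two moments. Once inhibition is allowed, the same model approximates every stationary point process. It reproduces finite lists of statistics exactly, and its closure for the uniform-in-time distance consists of the Poisson factors. Constraints reappear when $g$ is prescribed exactly at all lags.

Three questions remain open. We do not know whether the unsmoothed function $g$ of a regular target can be matched exactly on a bounded range of lags, nor whether Theorem \ref{th:no} has a counterpart for $D=1$. We have also made no attempt to minimize the size of the kernels. Sharp approximation rates would tell how strong an a priori bound must be for a test to have power on a record of given length.

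\appendices

\section{Proof of Theorem \ref{th:dense}}
\label{app:dense}

\noindent\textbf{Passing to a smooth kernel and a general link.}
Fix $K$, and choose $\mu$ with $F(\mu)=K$. For $M\ge1$, let $\varrho_M(t)=M\varrho(Mt)$, where $\varrho$ is a smooth probability density supported in $[0,1]$. Let $N^{K,p,M}\in\I(F)$ have baselines $\mu$ and kernels
\[
-M\,\varrho_M\star1_{(0,A]\setminus W^{ij}} .
\]
Set $N^{K,p,\infty}=N^{K,p}$. All these processes have intensities at most $K$ and memory at most $A+1$. We build them by thinning the same Poisson process, with marks uniform on $[0,K]$.

Let $(p_k,M_k)\to(p,M)$ in $\mathcal P\times[1,\infty]$. The intensities, as functions of the past, converge at the empty configuration and at almost every finite configuration. For $M=\infty$, this holds because the input is eventually either $\mu$ or at most $\mu-M_k$, unless a point sits on the boundary of a forbidden set.

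Given a bounded interval, go back to the last preceding gap longer than $A+1$ in the driving process. Only finitely many acceptance decisions are involved, and almost surely each of them stabilizes. So the processes eventually coincide on the interval. By domination,
\begin{equation}
\label{eq:cont}
(p,M)\mapsto Ef(N^{K,p,M})\quad\text{is continuous on }\mathcal P\times[1,\infty].
\end{equation}

\noindent\textbf{Proof of (i).}
Take $A>r$ and $L=A^2$. Let $Y$ be the block formed by the frame and the restriction of $N$ to $(0,L)$. The functions $f(S_sY)$ and $f(S_sN)1_{[0,L]}(s)$ differ only on a deterministic set of measure $O(L/A)$, where their expectations are bounded. Therefore
\[
E\bar f(Y)/(L+A)\to Ef(N)\qquad(A\to\infty).
\]
The mean of an integrable random vector lies in the convex hull of its values. So $E\bar f(Y)=\sum_vp_v\bar f(y_v)$ for finitely many blocks.

For a fixed list of blocks, Proposition \ref{prop:cycle}(ii) bounds $|\bar f(\text{cluster})|$ by a constant times $1+\tau$, and makes it uniformly integrable. By \eqref{eq:cycle}, Proposition \ref{prop:cycle}(i) and the continuity of $\bar f$,
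\begin{equation}
\label{eq:approx}
\sup_{p\in\mathcal P}\Big|Ef(N^{K,p,M})-\frac{\sum_vp_v\bar f(y_v)}{L+A}\Big|
\end{equation}
is as small as we wish if we choose $\delta$ small, then $K$ large, then $M$ large. The last step uses \eqref{eq:cont}. This proves (i). Weak density follows by taking Laplace functionals, which have order $0$.

\medskip
\noindent\textbf{Proof of (ii).}
Let $\mathcal C$ be the convex set of the vectors $Ef(N')$, where $N'$ is stationary with a finite moment of order $q$. We first show that $z=Ef(N)$ lies in the relative interior of $\mathcal C$.

If it does not, some linear combination $f_*$ of the components of $f$ has an expectation that is minimal at $N$ and is not constant. Since $Ef_*(N')=\lim_{L\to\infty}E\bar f_*(N'|_{[0,L]})/L$, the function $\bar f_*$ is not identically zero. So there are finite configurations $x,y$ with $\bar f_*(y)<\bar f_*(x)$. Translate them into $(r+1,L-r-1)$ for some $L$.

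Cut the line into cells of length $L$ with an independent uniform phase. In each cell where $N$ is a $\delta$-perturbation of $x$, replace it by $y$. Such cells have positive probability, and a window of length $r$ that sees a modified point lies inside the cell. For $\delta$ small, the new stationary process has a strictly smaller expectation of $f_*$. This is a contradiction.

Now choose affinely independent points $z_0,\dots,z_d\in\mathcal C$, with $d=\dim\mathcal C$, whose simplex $\Delta$ contains a relative closed ball $B$ of centre $z$ and radius $\gamma>0$. As in (i), each $z_k$ is within $\gamma/2$ of $\sum_vp^{(k)}_v\bar f(y_v)/(L+A)$. We may use the same $A$, $L$ and list of blocks for all $k$, and take all the $p_v^{(k)}$ positive. For $\zeta=\sum_k\alpha_kz_k\in\Delta$, set
\[
p(\zeta)=\sum_k\alpha_kp^{(k)},\qquad \Psi(\zeta)=Ef(N^{K,p(\zeta),M})\in\mathcal C .
\]
By \eqref{eq:approx}, the parameters can be chosen so that $|\Psi(\zeta)-\zeta|\le\gamma$ on $\Delta$. By \eqref{eq:cont}, $\Psi$ is continuous. The map $\zeta\mapsto z+\zeta-\Psi(\zeta)$ sends $B$ into itself, and Brouwer's theorem gives $\Psi(\zeta)=z$ for some $\zeta$.

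\medskip
\noindent\textbf{Necessity of \eqref{eq:link}.}
For any Hawkes process with link $F$, the probability that $[0,1]$ is empty lies between $e^{-D\sup F}$ and $e^{-D\inf F}$. If \eqref{eq:link} fails, Poisson processes of sufficiently large or sufficiently small rate cannot be approximated. \hfill$\square$

\section{Proof of Theorem \ref{th:dbar}}

\noindent\textbf{Sufficiency.}
Write $N=\Xi(\Pi)$ with $\Pi$ Poisson. Let $c(x)$ be the vector of counts of $x$ in $[0,h)$, and fix $\gamma>0$. By martingale convergence, there are $R>h$ and a function $\xi$ of the restriction of $\Pi$ to the times $[-R,R]$ such that $P(c(N)\neq\xi(\Pi))\le\gamma$.

Take $A$ large and $L=A^2$. We claim that there is a block $y(\Pi)$, depending only on $\Pi|_{[0,L]}$ and taking finitely many values, such that
\begin{equation}
\label{eq:code}
E\int_R^{L-R}1\{c(S_sy(\Pi))\ne\xi(S_s\Pi)\}\,ds\le2\gamma L .
\end{equation}
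The restriction of $N$ to $(0,L)$ satisfies this bound with $\gamma L$. By Fubini's theorem, it still does for a suitable fixed value of $\Pi$ outside $[0,L]$. Adding the frame costs $O(hL/A)$. Rounding the times to a fine grid, and discarding the configurations with very many points, costs as little as we wish. This proves the claim.

Let $y_v$ be the values of $y(\Pi)$ and $p_v>0$ their probabilities. Apply Proposition \ref{prop:cycle}, with $\delta<1/2$ so small that a $\delta$-perturbation of any $y_v$ changes the integral in \eqref{eq:code} by at most $\gamma L$. For $K$ large, $E\tau\le L+A+1$, and the law of a cycle can be written as
\[
(1-\gamma)\sum_vp_v\nu_v+\gamma\nu' ,
\]
where $\nu_v$ is its conditional law given $G_v$ and $\nu'$ is a probability measure.

Generate a cycle together with a Poisson process $\Pi$ on positive times as follows. With probability $\gamma$, draw the cycle from $\nu'$, independently of $\Pi$. Otherwise, draw it from $\nu_v$, where $y_v=y(\Pi)$. In the second case $\tau>L$. Hence $\tau$ is a randomized stopping time for $\Pi$. Concatenate independent copies of the pair formed by the cluster and $\Pi|_{[0,\tau)}$. By the strong Markov property, the second component is a Poisson process.

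The stationary version of this regenerative pair is the Ces\`aro limit of its translates \cite{Thorisson}. It therefore couples $N^{K,p}$ with a stationary Poisson process $\Pi$. By \eqref{eq:cycle} and \eqref{eq:code},
\[
P\big(c(N^{K,p})=\xi(\Pi)\big)\ge\frac{(1-\gamma)(L-2R-3\gamma L)}{L+A+1}\ge1-5\gamma
\]
for $A$ large. Setting $N=\Xi(\Pi)$, we obtain $\bar d_h(N,N^{K,p})\le6\gamma$.

The coupling of Appendix \ref{app:dense} is stationary, and shows that $\bar d_h(N^{K,p},N^{K,p,M})\to0$ as $M\to\infty$. Gluing the two couplings along $N^{K,p}$ concludes the argument.

\medskip
\noindent\textbf{Necessity.}
We use the following results of Ornstein's theory \cite{Ornstein,OW}.
\begin{itemize}
\item Factors and powers of Bernoulli transformations are Bernoulli.
\item A limit of finite-valued Bernoulli processes, for the stationary coupling distance $\bar d$, is Bernoulli.
\item A transformation generated by an increasing sequence of Bernoulli factors is Bernoulli.
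\item Any two flows whose time-one maps are Bernoulli with infinite entropy are isomorphic.
\end{itemize}
Each process in $\I(F)$ is a Poisson factor. Its counts in bins of width $2^{-k}$, truncated at $k$, thus form a finite-valued Bernoulli process. By the assumption, the same is true for $N$. As $k\to\infty$, these processes generate increasing factors of the time-one map, which exhaust the $\sigma$-field of $N$. So the time-one map of $N$ is Bernoulli. The product of the flow of $N$ with the Poisson flow is then isomorphic to the Poisson flow, and $N$ is a Poisson factor. \hfill$\square$

\section{Proof of Theorem \ref{th:tv}}

By a diagonal argument, it suffices to treat one interval $[0,T]$. We now encode the patterns in long lags, so that the distances between neighbouring events can have a prescribed density.

\medskip
\noindent\textbf{Step 1: reduction to a mixture of periodic processes.}
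Take $L$ much larger than $T$. Fix numbers $z_o<z_{o'}$, $z_1,z_2,z_3,c$ in $(0,L)$ which, together with $L$, are linearly independent over $\mathbb Q$. Let $\eta>0$ be small. Call a finite configuration \emph{generic} if every non-trivial integer combination of its times and of these six numbers, with coefficients of total modulus at most $8$, is more than $10\eta$ away from $L\mathbb Z$.

To \emph{blur} a configuration, delay its points by independent exponential variables of rate $\eta^{-2}$, and delete those whose delay exceeds $\eta$.

Let $Y=N|_{[0,L)}$. As $\eta\to0$, absolute continuity shows that $Y$ is generic with probability tending to one. Since translations are continuous in $L^1$, its blurred version converges to $Y$ in total variation. Fix $\eta$. The blurred law of $y$ is continuous in $y$ for the total variation distance. We may therefore replace $Y$, with a small error, by a random generic configuration taking finitely many values $y_v$, with probabilities $p_v>0$. We choose it to be either empty or an $\eta$-perturbation of $Y$.

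Choose periods $P_v$ whose inverses are linearly independent over $\mathbb Q$, so close to $L$ that $y_v$ is still generic modulo $P_v$. Let $Z_v$ be the $P_v$-periodic extension of $y_v$, blurred and given a uniform phase. Let $Z=Z_v$ with probability $p_v$. On $[0,T]$, the law of $Z$ is as close as we wish to that of $N$.

Moreover, $|Z|([0,T])$ is bounded by the sum of two counts of $N$, over intervals of length $T+4$ placed independently of $N$. If $N$ has second moments, the squared counts are thus uniformly integrable, and the first two factorial moment measures are also close in total variation. The events of $Z$, and those of the Hawkes processes built below, are more than $\eta$ apart. With $\eta$ fixed, it therefore suffices to approximate $Z$ in total variation.

\medskip
\noindent\textbf{Step 2: a graph of lags.}
We build a directed graph, in which each vertex has a position and each edge $b$ has a lag $\ell_b$. There is an initial edge $b_0:o\to o'$. Its vertices have positions $z_o,z_{o'}$, and its lag is $\ell_0=z_{o'}-z_o$. For each $v$, add three vertices with positions $z_1,z_2,z_3$, and the edges
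\[
o'\to(v,1)\to(v,2)\to(v,3)\to(v,1).
\]
The first is an \emph{entry edge} and the other three are \emph{loop edges}. Choose the lag of each of them so that
\begin{itemize}
\item modulo $P_v$, it equals the position of its head minus that of its tail;
\item modulo each $P_w$ with $w\neq v$, it is within $\eta$ of $c$.
\end{itemize}
The sum $Q_v$ of the three loop lags is a multiple of $P_v$.

For each point $z\in[0,Q_v)$ of the periodic extension of $y_v$, add a \emph{leaf} with position $z$ and an edge from $(v,1)$ to it. Its lag is congruent to $z-z_1$ modulo $Q_v$, and within $\eta$ of $c$ modulo each $P_w$, $w\neq v$. By Kronecker's theorem all these lags exist, and they can be taken arbitrarily large. We take them larger than $\ell_0+1$.

A leaf edge has the type of its point, and all other edges have type $1$. We say that $b$ \emph{follows} $a$ if the tail of $b$ is the head of $a$.

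\medskip
\noindent\textbf{Step 3: the kernel.}
Each edge has a window $I_b=[\ell_b,\ell_b+\eta_b]$ and a height $h_b$. For leaf edges, $\eta_b=\eta$ and $h_b=\eta^{-2}$. For the other edges, $\eta_b=\eta'<\eta$, and the height is set so that $1-e^{-h_b\eta'}$ equals
\[
1-\beta_0\ \text{ for }b_0,\qquad \gamma_v=\gamma p_v/Q_v\ \text{ for the $v$th entry edge},\qquad 1-\beta\ \text{ for loop edges}.
\]
The \emph{veto set} $U$ is the union of $(0,\eta]$ and of the closed $3\eta$-neighbourhoods of the following numbers:
\begin{itemize}
\item[(a)] $\ell_b-\ell_0$, for $b\ne b_0$;
\item[(b)] $\ell_a+\ell_b$, when neither of $a,b$ follows the other (including $a=b$);
\item[(c)] $\ell_{a'}+\ell_a+\ell_b$, when $a$ follows both $a'$ and $b$.
\end{itemize}
Let $R>T$ exceed all these sets and all windows. Take $\mu^i=\mu$ and
\[
\phi^{ij}=-\mu1_{(0,R]}+\sum_{b\text{ of type }i}h_b1_{I_b}-M1_U,\qquad M>(R/\eta+1)\sum_bh_b .
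\]
The parameters are chosen in the following order. We first take the $Q_v$ large and complete the graph, which fixes $R$. Then $\eta'$, $\gamma$, $\mu$, $\beta$ and $\beta_0$ are taken small, each in terms of the previous ones. We write $o(1)$ for errors that can be made arbitrarily small in this way.

Start the rectified process from an empty history. By induction, its events are more than $\eta$ apart, and the intensity vanishes at any time whose distance to a past event lies in $U$. Founders and cycles are defined as before, with memory $R$. An event that is not a founder lies in a translate $u+I_b$ of a window, where $u$ is an earlier event. We attribute it at random to one such window, with probabilities proportional to the heights, and call it a child of $u$ with label $b$. Each window then produces at most one child, at a rate at most its height.

\medskip
\noindent\textbf{Step 4: the cluster follows the graph.}
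Call a cycle \emph{regular} if the founder has a child with label $b_0$. The other windows of the founder are then vetoed by (a).

In a regular cycle, a child of an event with label $a$ has a label $b$ that follows $a$. Indeed, suppose that this holds for all earlier events and that $b$ does not follow $a$. If $a$ does not follow $b$ either, the window is vetoed by the parent of the event, through (b). Otherwise $a\ne b_0$, the parent has a label $a'$ that $a$ follows, and the window is vetoed by the grandparent, through (c).

A regular cluster thus consists of two initial events and, for each $v$, at most one chain running around the $v$th loop, together with its leaves. This chain starts with probability at most $\gamma_v$, and stops with probability at least $\beta$ at each step. Regular cycles therefore contribute at most
\[
(1+o(1))\sum_v\frac{\gamma_vQ_v}{3\beta}+O(R+1/\mu)=(1+o(1))\frac{\gamma}{3\beta}
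\]
to $E\tau$.

Irregular cycles have probability $\beta_0$, and their conditional mean length is bounded independently of $\beta_0$. To see this, note that over any period of length $2R$ the windows other than $I_{b_0}$ have an integrated intensity bounded independently of $\beta_0$. With a probability bounded below, none of them produces a child. By (b), an event with label $b_0$ has no child with label $b_0$, so the cluster then ends. Consequently,
\begin{equation}
\label{eq:tau}
E\tau\le(1+o(1))\,\gamma/(3\beta).
\end{equation}
We let $N'$ be the stationary version of this regenerative Hawkes process.

\medskip
\noindent\textbf{Step 5: the intended windows are not blocked.}
Consider a regular cycle in which no chain other than the $v$th has started. The \emph{intended} windows are those prescribed by the graph for $b_0$ and for the edges attached to $v$. For $\eta'$ small, the delays accumulated along the chain during a time $3R$ total less than $\eta$. So a distance at most $R$ between an event and a time in an intended window is, modulo $P_v$, within $2\eta$ of a difference of two positions.

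On the other hand, consider a veto of type (a), (b) or (c). Modulo $P_v$, it is within $6\eta$ of an integer combination of positions and of $c$, of total modulus at most $5$. If it involves an edge attached to some $w\ne v$, the coefficient of $c$ is positive. If not, the combination is a sum of two positions minus a sum of two positions, with no cancellation:
\begin{itemize}
\item for (a), because only $b_0$ enters $o'$ or leaves $o$;
\item for (b), because neither edge follows the other;
\item for (c), because the graph has no cycle of length one or two.
\end{itemize}
In no case is the combination a difference of two positions. By genericity, these vetoes miss the intended windows.

Genericity also keeps the intended windows more than $\eta$ away from each other and from the other entry windows. All remaining windows are vetoed, so they miss the intended ones too. Hence, until it produces its child, an intended window has an intensity between $h_b-\mu R/\eta$ and $h_b$.

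\medskip
\noindent\textbf{Step 6: averaging.}
By Step 5, the expected number of visits to $(v,1)$ in a cycle, counted while no other chain has started, is at least $(1-o(1))\gamma_v/(3\beta)$.

Condition on the past at such a visit, at time $s$, and consider the interval $[s+R,s+R+Q_v+T]$. All leaves in it have parents at or after $s$. With probability $1-o(1)$, the chain survives throughout and no other chain starts. The leaves then form the blurred periodic extension of $y_v$, up to two errors. The window positions drift by $O(R\eta')$, and the intensities change by at most $\mu R/\eta$. Both effects are $o(1)$ in total variation.

The windows of length $T$ that contain an event of the chain form a proportion $O(T/Q_v)$. Thus, uniformly over measurable sets $B$ of configurations on $[0,T]$, the starting times in $[s+R,s+R+Q_v)$ contribute at least $Q_v(P(Z_v\in B)-o(1))$ to the numerator of \eqref{eq:cycle}. These intervals are disjoint for distinct visits. With \eqref{eq:tau} and $\gamma_vQ_v=\gamma p_v$, we obtain
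\[
P(N'\in B)\ge\sum_vp_vP(Z_v\in B)-o(1)=P(Z\in B)-o(1).
\]
This is the required approximation in total variation. \hfill$\square$

\section{Proof of Theorem \ref{th:no}}

Let $m=10^5$ and $q=1/(m+1)$. Cut the line into unit cells with a uniform phase. Let the variables $n_k$ be independent, equal to $2m$ with probability $q$ and to $m-1$ otherwise. Then $En_k=m$ and $En_k(n_k-1)=m^2$. Place $n_k$ independent uniform points of type $1$ in cell $k$. If $n_k=2m$, also place one uniform point of type $2$ in cell $k+1$.

The rates are $(m,q)$, and $g$ is bounded and compactly supported. Moreover,
\begin{equation}
\label{eq:zero}
g^{11}(t)=g^{12}(t)=0\qquad(t>0).
\end{equation}
Put $Y=N^2([0,1])$ and $Z=N^1([-2,1])-3m$. A point of type $2$ in $[0,1]$ signals an excess of $m$ points in a cell contained in $[-2,1]$. Hence $E[YZ]=qm$. Also $Y\le2$, so $E[Y(Y-1)]\le q$.

Now keep each point with probability $1/2$, and add independent Poisson processes of rates $(m/2,q/2)$. The resulting process has full support and the same rates, and its matrix $g$ is divided by $4$. It satisfies \eqref{eq:zero} and
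\begin{equation}
\label{eq:bell}
E[YZ]=qm/4,\qquad EY^2\le2q .
\end{equation}
These relations depend only on $(\Lambda,g)$.

Suppose that a stationary Hawkes process with integrable kernels has these statistics. Write $\lambda^1_t=F(X_t)$, with $X_t$ the argument of $F$ in \eqref{eq:hawkes}. By \eqref{eq:zero},
\[
E[X_0F(X_0)]=E\int_0^1X_t\,dN^1_t=m\,EX_0=EF(X_0)\,EX_0 ,
\]
and all integrals converge absolutely. The non-negative variable $(F(X_0)-F(EX_0))(X_0-EX_0)$ therefore has mean zero. So $\lambda^1$ is constant, and $N^1$ is a Poisson process by Watanabe's theorem \cite{Bremaud}.

It follows that $EZ^4=3m+27m^2\le30m^2$. Since $Y$ is integer-valued, $EY^{4/3}\le EY^2$. H\"older's inequality and \eqref{eq:bell} give
\[
qm/4\le(2q)^{3/4}(30m^2)^{1/4},
\]
that is, $m^2/(m+1)\le61440$. This is false for $m=10^5$. \hfill$\square$

\end{document}
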